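# Equivariant Algorithms for Holomorphic Nonlinear ICA: Polynomial-Time Separation of Noncircular Elliptical Sources at Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong-uncorrelating transform separates linear mixtures of noncircular complex sources from second-order statistics. This paper shows that the same transform, applied to monomials of the measurements, also undoes nonlinear mixing that is holomorphic and has a holomorphic inverse. The measurements are i.i.d. and noise-free, and no auxiliary variables are used. Two algorithms are given. The first treats elliptical sources with unknown radial laws, finite moments, and circularity coefficients bounded away from zero and one. It recovers the sources up to a real orthogonal matrix, and up to sign when the coefficients are distinct. If the mixing map and its inverse are polynomials of fixed degree, it runs in polynomial time, with one sample bound for all such maps. For square entire mixing of bounded sources with locally positive densities, suitable tuning gives error $N^{-1/2+\zeta}$ from $N$ samples for any $\zeta>0$. The second algorithm treats non-elliptical noncircular sources under compactness and spectral conditions.

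## 1 Introduction

Complex-valued sources can sometimes be separated by means that have no real-valued counterpart. Suppose that $\mathbf{x}=\mathbf{A}\mathbf{s}$ has covariance $\mathbf{R}$ and pseudo-covariance $\mathbf{P}$. The strong-uncorrelating transform (SUT) is a matrix $\mathbf{W}$ with

$$\mathbf{W}\mathbf{R}\mathbf{W}^H=\mathbf{I}\qquad\text{and}\qquad \mathbf{W}\mathbf{P}\mathbf{W}^T=\boldsymbol\Lambda, \tag{1}$$

where the diagonal matrix $\boldsymbol\Lambda$ lists the circularity coefficients in decreasing order. It separates independent sources whose coefficients are distinct [2]. Douglas, Eriksson and Koivunen [1] gave adaptive algorithms for (1) that are equivariant in $\mathbf{A}$ and sort their outputs by noncircularity.

We show that equivariance and sorting remain useful for the nonlinear model

$$\mathbf{x}(k)=\mathbf{f}(\mathbf{s}(k)),\qquad k=1,\dots,N. \tag{2}$$

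The vectors $\mathbf{s}(k)$ are i.i.d. Their $m\ge2$ entries are independent, with zero mean, unit variance and finite moments of all orders. The unknown map $\mathbf{f}:\mathbb C^m\to\mathbb C^n$ has a left inverse $\mathbf{g}:\mathbb C^n\to\mathbb C^m$, and one of the following holds.

- **(P)** The maps $\mathbf f$ and $\mathbf g$ are polynomials of degree at most $d$.
- **(E)** The maps $\mathbf f$ and $\mathbf g$ are entire, and the sources are bounded.

Polynomials contain no conjugated variables unless stated otherwise. These classes contain cascades of invertible matrices and coupling layers $(\mathbf z_1,\mathbf z_2)\mapsto(\mathbf z_1,\mathbf z_2+\mathbf h(\mathbf z_1))$, with $\mathbf h$ polynomial or entire.

Unrestricted nonlinear independent component analysis (ICA) is not identifiable [3]. Identifiability is known for post-nonlinear mixtures [4], conformal maps [3,5], and real-analytic mixtures of Laplace-like sources [6], but these results do not bound the cost of finding the sources. Contrastive methods need an auxiliary variable [7], and a recent analysis of their gradient training assumes a Polyak–Łojasiewicz condition [8]. The efficient algorithms in [9] learn smoothed polynomial images of Gaussian vectors having many more outputs than inputs.

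The closest methods are kernel temporal decorrelation [10] and extended slow feature analysis [11]. We borrow their nonlinear feature expansion, and from [11] the use of product eigenfunctions and the removal of functions of sources already found. Both methods need temporal dependence. Here noncircularity takes its place.

The main result is Theorem 3. To our knowledge, it is the first polynomial-time guarantee for nonlinear ICA that covers square mixing, i.i.d. data and unknown source laws. It rests on Theorem 2, which says that no polynomial function of an elliptical variable is more noncircular than the variable itself.

## 2 An Algorithm for Elliptical Sources

Write $\langle F,G\rangle=E\{FG^*\}$, and let $\|F\|$ be the associated norm. Let $\mathcal H$ be the closure in $L^2$ of the polynomials in $\mathbf x$. With $\Pi$ denoting orthogonal projection, define

$$TF=\Pi_{\mathcal H}F^*,\qquad F\in\mathcal H. \tag{3}$$

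This operator is a conjugate-linear contraction. It is symmetric for the real inner product $\Re\langle\cdot,\cdot\rangle$, and $\Re\langle TF,F\rangle=\Re E\{F^2\}$. For the uniform law on a planar domain it is the operator of Friedrichs [12].

Call a zero-mean unit vector $F$ a *component with coefficient* $\sigma>0$ if $TF=\sigma F$. Orthonormal components are strongly uncorrelated, so they are the outputs of an infinite-dimensional SUT.

Let $\mathcal H_i$ be the closure of the zero-mean polynomials in $s_i$, and let $T_i$ be the corresponding operator on $\mathcal H_i$. The *maximal circularity coefficient* of $s_i$ is

$$\rho_i=\|T_i\|=\sup\{|E\{F^2\}|:\ F\in\mathcal H_i,\ \|F\|=1\}.$$

The proofs of all theorems are in the Appendix.

**Theorem 1.** *Under (P) or (E), neither $\mathcal H$ nor $T$ depends on $\mathbf f$. The space $\mathcal H$ is the orthogonal sum of the spaces $\mathcal H_S=\bigotimes_{i\in S}\mathcal H_i$ over $S\subseteq\{1,\dots,m\}$, where $\mathcal H_\emptyset$ consists of the constants. On $\mathcal H_S$, the operator $T$ acts as $\bigotimes_{i\in S}T_i$ and has norm $\prod_{i\in S}\rho_i$. In particular, if $\rho_1>\rho_i$ for all $i>1$, then every zero-mean $F\in\mathcal H$ with $|E\{F^2\}|=\rho_1\|F\|^2$ is a function of $s_1$ alone.*

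*Remark.* This is equivariance with respect to nonlinear mixing, at the level of exact statistics. The argument parallels the tensorization of maximal correlation [13].

A source is *elliptical* if it is a real-linear image of a circularly symmetric variable [14]. After a phase is absorbed into $\mathbf f$, it has the form

$$s=r\,(e^{\jmath\theta}+b\,e^{-\jmath\theta}),\qquad \lambda=E\{s^2\}=\frac{2b}{1+b^2}, \tag{4}$$

where $0\le b\le1$, and $\theta$ is uniform and independent of $r\ge0$. Noncircular Gaussian and generalized Gaussian sources are of this type.

**Theorem 2.** *Let $s_i$ be elliptical with circularity coefficient $0<\lambda<1$. Then $T_is_i=\lambda s_i$, and every $F\in\mathcal H_i$ orthogonal to $s_i$ satisfies*

$$|E\{F^2\}|\le\Big(\lambda-\frac{\lambda(1-\lambda)^2}{6}\Big)\|F\|^2. \tag{5}$$

*Thus $\rho_i=\lambda$, and the maximum is attained only by multiples of $s_i$.*

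*Remark.* The margin in (5) does not depend on the law of $r$. The spectrum for the uniform law on an ellipse goes back to [12].

These theorems identify the first sorted output as a source. Later outputs may be nonlinear functions of earlier sources, so such functions must be removed.

Assume that $1-a\ge\lambda_1\ge\dots\ge\lambda_m\ge a$ for a known $a\in(0,1/2]$, and set $c=a^2/12$. Choose degrees $D$ and $L$. Let $\boldsymbol\phi(\mathbf x)$ list the monomials in $\mathbf x$ of degree at most $D$, omitting any that are linear combinations of earlier ones on the sample. Put $\widehat{\mathbf R}=\widehat E\{\boldsymbol\phi\boldsymbol\phi^H\}$, where $\widehat E$ denotes the sample average.

**Algorithm A.** Begin with no outputs. Repeat the following pass until there are $m$ outputs.

1. Regress $\boldsymbol\phi$ by least squares on all monomials of degree at most $L$ in the current outputs, including the constant. Let $\mathbf e$ be the residual, and put $\widehat{\mathbf P}=\widehat E\{\mathbf e\mathbf e^T\}$.
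2. Compute an SUT $\mathbf W$ of $(\widehat{\mathbf R},\widehat{\mathbf P})$, with coefficients $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$.
3. Among the $m+1$ equally spaced points from $\hat\sigma_1-c/2$ to $\hat\sigma_1-c/4$, choose a point $t$ farthest from the set $\{\hat\sigma_l\}$. Append the entries of $\mathbf W\boldsymbol\phi(\mathbf x)$ with $\hat\sigma_l>t$ to the outputs.

The outputs $y_1,\dots,y_m$ are polynomials in $\mathbf x$. Their errors are measured on a fresh observation. We say that the algorithm *has accuracy* $\varepsilon$ if it stops within $96/a^2$ passes and

$$\max_i\|y_i-(\mathbf Q\mathbf s)_i\|\le\varepsilon\quad\text{for some real orthogonal }\mathbf Q, \tag{6}$$

and if, whenever $\gamma=\min_i(\lambda_i-\lambda_{i+1})$ is positive,

$$\max_i\min_\pm\|y_i\pm s_i\|\le\varepsilon/\gamma. \tag{7}$$

**Theorem 3.** *Let the sources be elliptical, with circularity coefficients in $[a,1-a]$.*

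*(a) Assume (P) and $E\{|s_i|^{4d^4}\}\le M$ for all $i$. Take $D=d$ and $L=d^2$. There is a constant $C=C(a,d,M)$ such that, for all $\varepsilon,\delta\in(0,1)$, Algorithm A has accuracy $\varepsilon$ with probability at least $1-\delta$ whenever*

$$N\ge\frac{m^C}{\delta\,\varepsilon^2}. \tag{8}$$

*The guarantee holds simultaneously for all maps satisfying (P).*

*(b) Assume (E) with $n=m$, and suppose that each source has a density bounded away from zero on some disc. For every $\zeta>0$ there are $\alpha,\beta>0$, depending on $\zeta$ and the model, with the following property. For $D=\lceil\alpha\log N\rceil$ and $L=\lceil\beta\log N\rceil$, Algorithm A has accuracy $N^{-1/2+\zeta}$ with probability tending to one.*

*Remark.* In case (a), a pass consists of one regression on at most $(m+1)^{d^2}$ variables and one SUT of size at most $(n+1)^d$. For fixed $a,d,M$, the cost is therefore polynomial in $m$, $n$, $1/\varepsilon$ and $1/\delta$. We count arithmetic operations and treat the SUT as a standard dense factorization. Neither the coefficients nor the conditioning of $\mathbf f$ enter (8).

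*Remark.* Distinctness is needed for (7) even in the linear Gaussian model [2]. Without it, (6) still reduces the nonlinear mixture to a linear one.

## 3 A Simple Algorithm for Other Noncircular Sources

For a non-elliptical source, the leading component is usually a nonlinear function of that source. The goal is then the customary one in nonlinear ICA, namely to obtain functions of individual sources.

**Algorithm B.** Compute one SUT of the centered monomials in $\mathbf x$ of degree at most $D$. Keep the outputs whose coefficients exceed a threshold $\tau>0$.

An optional *product test* discards an output $y_l$ if, for some $l',l''<l$ and some choice of sign,

$$\widehat E|y_l\pm y_{l'}y_{l''}|<\tfrac14\widehat E|y_l|. \tag{9}$$

A similar search for products of eigenfunctions is used in [15].

**Theorem 4.** *Assume (P) or (E). Suppose that each $T_i$ is compact, that $\tau<\rho_i<1$ for all $i$, and that $\tau$ is not an eigenvalue of $T$. Choose orthonormal components for each source. Let $u_1,\dots,u_p$ be their nonempty products over distinct sources with coefficients above $\tau$, in decreasing order of coefficient. For every $\varepsilon>0$ and every sufficiently large $D$, almost surely for all large $N$, Algorithm B returns $p$ outputs with*

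$$\max_l\|y_l-(\mathbf Q\mathbf u)_l\|\le\varepsilon\quad\text{for some real orthogonal }\mathbf Q. \tag{10}$$

*(a) If $\tau>\max_i\rho_i^2$, then each $u_l$ depends on a single source, and every source occurs. If, in addition, the sources have a common law and (P) holds, then $D$ can be chosen independently of $m$. In that case $N\ge m^C/\delta$ samples give (10) with probability at least $1-\delta$, where $D$ and $C$ depend only on $d$, $\varepsilon$, $\tau$ and the law.*

*(b) If the coefficients of $u_1,\dots,u_p$ are distinct, then $\mathbf Q$ can be taken diagonal. For large $D$ and then large $N$, the product test discards every output whose $u_l$ involves several sources, and it keeps the leading component of every source.*

*Remark.* For a common law with compact $T_1$ and $0<\rho_1<1$, a threshold as in (a) always exists. If $\rho_1$ is a simple eigenvalue and $\tau$ is close to it, then $p=m$, and (10) is an ordinary linear ICA model up to the error $\varepsilon$.

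## 4 Examples

The following examples are exact calculations. First, let $s$ be Gaussian with circularity coefficient $\lambda$, and put $e_t=\exp(ts-\lambda t^2/2)$. Then

$$E\{e_te_v^*\}=e^{tv^*}\qquad\text{and}\qquad E\{e_te_v\}=e^{\lambda tv}.$$

Expanding in powers of $t$ and $v$ shows that the components are Hermite polynomials, with coefficients $\lambda,\lambda^2,\dots$.

Now take two Gaussian sources with $\lambda_1=0.8$ and $\lambda_2=0.64$, mixed by

$$x_1=s_1+(s_2+s_1^2)^2,\qquad x_2=s_2+s_1^2.$$

Condition (P) holds with $d=4$. No nonzero linear combination of $x_1$ and $x_2$ depends on only one source. The first component is $s_1=x_1-x_2^2$. The next coefficient, $0.64$, is shared by $s_2$ and $(s_1^2-0.8)/\sqrt2$, so a single SUT can leave these two mixed. The regression in Algorithm A removes the second function, after which the SUT returns $s_2$.

Theorem 4 covers two further families of sources.

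- *Finite mixtures of nondegenerate Gaussians.* The form $E\{FG\}$ is a finite sum of Gaussian forms. Each is compact by the calculation above, and each Gaussian $L^2$ norm is dominated by a multiple of the mixture norm. Hence $T_i$ is compact.
- *Continuous positive densities on a closed disc.* Approximate the density uniformly by polynomials in $z$ and $z^*$. Each approximation gives a form of finite rank, so $T_i$ is again compact.

In both families, $\rho_i=1$ would give a component with $F^*=F$. Elements of $\mathcal H_i$ are holomorphic in the interior of the support, so $F$ would be constant, which is impossible. Also, $\rho_i=0$ forces $E\{s_i^k\}=0$ for all $k\ge2$. Thus $0<\rho_i<1$ as soon as one such moment is nonzero. This includes square QAM and PSK symbols to which circular Gaussian noise is added before mixing, even when their ordinary circularity coefficient is zero.

The exclusion of $\rho_i=1$ reflects a real obstruction. Let $s_1$ be BPSK, and let $s_2$ be bounded and symmetric. The invertible entire map $(s_1,s_2)\mapsto(s_1,e^{\jmath\pi(1-s_1)/2}s_2)$ produces $(s_1,s_1s_2)$. This vector has the same law as the unmixed sources.

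## 5 Conclusions

Sorting by noncircularity separates holomorphic mixtures as well as linear ones. For noncircular elliptical sources, a bounded number of regressions and SUTs gives a polynomial-time method at fixed degree, and a nearly parametric rate for entire mixing under the conditions of Theorem 3(b).

The exponent in (8) is large and has not been optimized. The results do not cover circularly symmetric sources, sensor noise, or mixing maps that involve conjugates. The recursions of [1] can be applied to the feature vector, but their convergence is not analyzed here.

## Appendix

**Proof of Theorem 1.** Under (P), the polynomials in $\mathbf x$ and the polynomials in $\mathbf s$ are the same random variables. Under (E), a polynomial in either vector is an entire function of the other. Both vectors are bounded, so the Taylor series converge uniformly on their supports. In either case $\mathcal H$ is the closure of the polynomials in $\mathbf s$.

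By independence, this closure is $\bigotimes_i(\mathbb C\oplus\mathcal H_i)$. Conjugation and projection act factor by factor, and both preserve the constants and the zero-mean functions. This gives the decomposition of $T$.

Each $T_i$ is a linear operator composed with an isometric conjugation, so norms multiply under tensor products. Writing $F=\sum_SF_S$, we obtain

$$|E\{F^2\}|\le\sum_S\Big(\prod_{i\in S}\rho_i\Big)\|F_S\|^2.$$

Under the last hypothesis of the theorem, the product is less than $\rho_1$ for every nonempty $S\ne\{1\}$. Equality therefore forces $F=F_{\{1\}}$. ∎

**Proof of Theorem 2.** We omit the source index. Put $w=e^{\jmath\theta}$, $t_0=1$, and $t_k=w^k+b^kw^{-k}$ for $k\ge1$. Then $s=rt_1$, and $t_k$ is a polynomial in $t_1$ of degree $k$ with the parity of $k$.

The value $w=\jmath\sqrt b$ gives $t_1=0$. Evaluating and differentiating there shows that $t_k$ has constant term $2(-b)^{k/2}$ for even $k\ge2$, and linear coefficient $k(-b)^{(k-1)/2}$ for odd $k$.

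Averaging over $\theta$ gives $E\{t_kt_l\}=E\{t_kt_l^*\}=0$ for $k\ne l$, and

$$E\{|t_k|^2\}=1+b^{2k},\qquad E\{t_k^2\}=2b^k\qquad(k\ge1).$$

For fixed $r$, expand a polynomial as $F(s)=\sum_kc_kt_k$. Then $E\{sF\mid r\}=2brc_1=\lambda E\{s^*F\mid r\}$, which proves $Ts=\lambda s$.

Set $\kappa=(1-\lambda)/6$ and $\rho'=\lambda-\kappa\lambda(1-\lambda)$. Since $b\le\lambda$, we have $\kappa\le(1-b)/6$. Define

$$J(F)=\rho'E\{|F|^2\}-\Re E\{F^2\}.$$

By density and rotation of the phase of $F$, it suffices to prove $J(F)\ge0$ for polynomials orthogonal to $1$ and $s$. Because $s$ and $-s$ have the same law, the even and odd parts of $F$ can be treated separately.

Let $J_r$ denote the same form with expectations conditional on $r$. The terms in $(\Im c_k)^2$ have positive weights, so

$$J_r\Big(\sum_kc_kt_k\Big)\ge\sum_k\omega_k(\Re c_k)^2, \tag{11}$$

where $\omega_0=\rho'-1$ and $\omega_k=(1+b^{2k})\rho'-2b^k$ for $k\ge1$. The first two weights are negative, with

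$$|\omega_0|\le(1+\kappa)(1-\lambda),\qquad|\omega_1|=\kappa\lambda(1-b)^2.$$

For $k\ge2$ we have $2b^k/(1+b^{2k})\le\lambda^2/(2-\lambda^2)\le\lambda^2$. Hence

$$\omega_k\ge(1-\kappa)\big[(1+b^{2k})\lambda-2b^k\big]=(1-\kappa)\lambda(1-b^{k-1})(1-b^{k+1}). \tag{12}$$

*Even case.* Put $G=F-\Re F(0)$. Since $E\{F\}=0$,

$$J(G)=J(F)+(\rho'-1)(\Re F(0))^2\le J(F).$$

Because $\Re G(0)=0$, the coefficients of $G$ satisfy

$$\Re c_0=-\sum_{k=2,4,\dots}2(-b)^{k/2}\,\Re c_k$$

for every $r$. By (11) and the Cauchy–Schwarz inequality, $J_r(G)\ge0$ provided that $|\omega_0|\sum_{k=2,4,\dots}4b^k/\omega_k\le1$.

Use (12) and $(1-\lambda)/\lambda=(1-b)^2/(2b)$. The quantity to be bounded is at most

$$\frac{1+\kappa}{1-\kappa}\cdot\frac{2(1-b)^2}{1-b^2}\sum_{k=2,4,\dots}\Big(\frac1{1-b^{k-1}}-\frac1{1-b^{k+1}}\Big)=\frac{1+\kappa}{1-\kappa}\cdot\frac{2b}{1+b}.$$

This is at most one because $\kappa(1+3b)\le1-b$.

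*Odd case.* Put $G=F-(\Re F'(0))s$. Since $E\{s^*F\}=E\{sF\}=0$,

$$J(G)=J(F)+(\rho'-\lambda)(\Re F'(0))^2\le J(F).$$

Because $\Re G'(0)=0$, the coefficients of $G$ now satisfy

$$\Re c_1=-\sum_{k=3,5,\dots}k(-b)^{(k-1)/2}\,\Re c_k.$$

Write $k=2h+1$. The arithmetic–geometric mean inequality gives

$$\frac{1-b^{2h}}{1-b}\ge1+b+\dots+b^{h-1}\ge h\,b^{(h-1)/2}.$$

Applying this with $h$ and $h+1$ in (12), we find

$$|\omega_1|\sum_{k=3,5,\dots}\frac{k^2b^{k-1}}{\omega_k}\le\frac{\kappa}{1-\kappa}\sum_{h\ge1}\frac{(2h+1)^2}{h(h+1)}\,b^{h+1/2}\le\frac{1-b}{5}\cdot\frac{9}{2(1-b)}<1.$$

Thus $J_r(G)\ge0$ by Cauchy–Schwarz again. In both cases, averaging over $r$ gives $J(F)\ge J(G)\ge0$. ∎

The remaining proofs use two lemmas. Matrix norms are operator norms, and symmetry refers to $\Re\langle\cdot,\cdot\rangle$.

**Lemma 1.** *Let $B$ be a conjugate-linear symmetric contraction. Let $u_1,\dots,u_p$ be orthonormal eigenvectors with eigenvalues $\sigma_1\ge\dots\ge\sigma_p>\mu$, and suppose that $B$ has norm at most $\mu$ on the orthogonal complement of their complex span $\mathcal E$. Let $\mathcal V$ be a finite-dimensional complex subspace, and let $\widehat B$ be a symmetric operator on $\mathcal V$, extended by zero. Suppose that*

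$$4\|(I-\Pi_{\mathcal V})\Pi_{\mathcal E}\|+\|\widehat B-\Pi_{\mathcal V}B\Pi_{\mathcal V}\|\le\xi.$$

*Then the decreasing eigenvalues of $\widehat B$ satisfy $|\hat\sigma_l-\sigma_l|\le\xi$ for $l\le p$, and $\hat\sigma_l\le\mu+\xi$ for $l>p$.*

*Suppose also that a block of consecutive $\sigma_l$ is separated from the others and from $\mu$ by at least $\Delta>2\xi$. Then the corresponding eigenvectors satisfy $\hat{\mathbf u}=\mathbf Q\mathbf u+\mathbf r$, where $\mathbf Q$ is real orthogonal and every real unit combination of the entries of $\mathbf r$ has norm at most $3\xi/\Delta$.*

*Proof.* Put $\chi=\|(I-\Pi_{\mathcal V})\Pi_{\mathcal E}\|$, $B_1=B\Pi_{\mathcal E}$ and $B_2=\Pi_{\mathcal V}(B-B_1)\Pi_{\mathcal V}$. Then

$$\|\Pi_{\mathcal V}B_1\Pi_{\mathcal V}-B_1\|\le2\chi,\qquad\|B_2\Pi_{\mathcal E}\|\le\chi,\qquad\|B_2\|\le\mu.$$

Therefore $\widehat B$ is within $\xi$ of

$$B_1+(I-\Pi_{\mathcal E})B_2(I-\Pi_{\mathcal E}).$$

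This operator acts on $\mathcal V+\mathcal E$. It has the eigenpairs $(\sigma_l,u_l)$, and all its other eigenvalues are at most $\mu$. Weyl's inequality gives the eigenvalue bounds.

The perturbed eigenvalues outside the block lie at least $\Delta/2$ from the interval spanned by the unperturbed block. The $\sin\Theta$ theorem [16] then bounds the sine of the largest angle between the two eigenspaces by $2\xi/\Delta$. Aligning their orthonormal bases costs a factor of at most $\sqrt2$. ∎

Let $\mathcal V$ now be the space of polynomials in $\mathbf x$ of degree at most $D$. Let $\mathcal P_L$ be the space of polynomials in $\mathbf s$ of degree at most $L$. Both are viewed as subspaces of $\mathcal H$. Stack an orthonormal basis of each into a vector $\mathbf v$.

**Lemma 2.** *Let the sources be as in Theorem 3. Suppose that $K\ge2$ and $\eta>0$ satisfy the following conditions.*

*(i) Each $s_i$ is within $\eta$ of $\mathcal V$, and each unit vector of $\mathcal V$ is within $\eta$ of $\mathcal P_L$.*

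*(ii) The matrices $\widehat E\{\mathbf v\mathbf v^H\}$ and $\widehat E\{\mathbf v\mathbf v^T\}$ are within $\eta$ of their expectations.*

*(iii) Whenever $\eta\le\epsilon\le1/K$ and $\tilde y_1,\dots,\tilde y_\nu\in\mathcal V$ satisfy $\|\tilde y_i-s_i\|\le\epsilon$, every polynomial $q$ of degree at most $L$ with $\|q(s_1,\dots,s_\nu)\|=1$ satisfies*

$$\widehat E\,|q(\tilde y_1,\dots,\tilde y_\nu)-q(s_1,\dots,s_\nu)|^2\le K^2\epsilon^2.$$

*There is a constant $C=C(a)$ such that Algorithm A has accuracy $(Km)^C\eta$ whenever this number is at most one.*

*Proof.* In this proof, $O(\cdot)$ hides absolute constants. By (ii), the sample norm is nondegenerate on $\mathcal V$, so $\boldsymbol\phi$ is a basis of $\mathcal V$. The possible outputs do not depend on the basis. We may therefore replace $\boldsymbol\phi$ by an orthonormal basis $\mathbf z$.

Suppose inductively that there are $\nu<m$ outputs, and that a real orthogonal transformation $\tilde{\mathbf y}$ of them satisfies $\|\tilde y_i-s_i\|\le\epsilon$ for $i\le\nu$. Initially $\nu=0$ and $\epsilon=\eta$. The smallness of $\epsilon$ required below is checked at the end.

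*The exact pass.* Let $E_\nu$ be conditional expectation given $s_1,\dots,s_\nu$, and put $B=T(I-E_\nu)$. By Theorem 1, $B$ vanishes on $\mathcal H_S$ when $S\subseteq\{1,\dots,\nu\}$, and it agrees with $T$ on every other $\mathcal H_S$.

By Theorem 2, $Bs_i=\lambda_is_i$ for $i>\nu$. On the rest of $\mathcal H_i$ its norm is at most $\lambda_i-c$, because $\lambda_i(1-\lambda_i)^2\ge a^2/2$. If $|S|\ge2$ and $S$ contains some $i>\nu$, then its norm on $\mathcal H_S$ is at most $\lambda_i(1-a)\le\lambda_i-c$. Thus Lemma 1 applies with

$$\mathcal E=\operatorname{span}(s_{\nu+1},\dots,s_m),\qquad\mu=\lambda_{\nu+1}-c.$$

*The sample pass.* Let $\mathbf q(\mathbf s)$ be an orthonormal basis of the space $\mathcal U$ of polynomials in $s_1,\dots,s_\nu$ of degree at most $L$. The regressors in step 1 span the same space as $\mathbf q(\tilde{\mathbf y})$. By (ii) and (iii), both sample second-moment matrices of $(\mathbf z,\mathbf q(\tilde{\mathbf y}))$ are within $O(K\epsilon)$ of the exact matrices of $(\mathbf z,\mathbf q(\mathbf s))$.

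In terms of their blocks, the residual pseudo-covariance is

$$\mathbf P_{zz}-\mathbf G\mathbf P_{qz}-\mathbf P_{zq}\mathbf G^T+\mathbf G\mathbf P_{qq}\mathbf G^T,\qquad\mathbf G=\mathbf R_{zq}\mathbf R_{qq}^{-1}.$$

The exact blocks have norm at most one, and $\mathbf R_{zz}$ and $\mathbf R_{qq}$ are identity matrices. Hence

$$\widetilde{\mathbf P}=\widehat{\mathbf R}^{-1/2}\,\widehat{\mathbf P}\,(\widehat{\mathbf R}^{-1/2})^T$$

is within $O(K\epsilon)$ of the pseudo-covariance of $\mathbf z-\Pi_{\mathcal U}\mathbf z$. The projection $E_\nu-\Pi_{\mathcal U}$ vanishes on $\mathcal P_L$, so by (i) it has norm at most $\eta$ on $\mathcal V$.

Define $\widehat B$ on $\mathcal V$ by the quadratic form $\mathbf w^T\mathbf z\mapsto\Re(\mathbf w^T\widetilde{\mathbf P}\mathbf w)$. We have shown that

$$\|\widehat B-\Pi_{\mathcal V}B\Pi_{\mathcal V}\|=O(K\epsilon).$$

Write $\mathbf W=\mathbf U\widehat{\mathbf R}^{-1/2}$ with $\mathbf U$ unitary. The entries of $\mathbf U\mathbf z$ are eigenvectors of $\widehat B$ with eigenvalues $\hat\sigma_l$, and $\|\mathbf W-\mathbf U\|=O(\eta)$. Condition (i) also gives $\|(I-\Pi_{\mathcal V})\Pi_{\mathcal E}\|\le\sqrt m\,\eta$. Thus Lemma 1 holds with $\xi=O(\sqrt m\,K\epsilon)$.

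*The cut.* Suppose that $\xi\le c/(32m)$. Every $\hat\sigma_l$ with $l>m-\nu$ is then below $\hat\sigma_1-3c/4$. The grid in step 3 has spacing $c/(4m)$. Each of the other coefficients, of which there are at most $m$, is closer than $c/(8m)$ to at most one grid point. So $t$ is at least $c/(8m)$ from every coefficient.

The pass therefore selects $p$ outputs, where $1\le p\le m-\nu$. The block $\lambda_{\nu+1},\dots,\lambda_{\nu+p}$ is separated from the later coefficients and from $\mu$ by at least $c/(8m)$. Lemma 1 restores the induction hypothesis for $\nu+p$ outputs, with $\epsilon$ multiplied by $O(m^{3/2}K/c)$.

If any sources remain, then

$$\lambda_{\nu+p+1}\le t\le\lambda_{\nu+1}-c/8.$$

Hence there are at most $8/c=96/a^2$ passes. Throughout them, $\epsilon\le(Km)^{C'}\eta$ for some $C'=C'(a)$. Taking $C$ sufficiently larger than $C'$ ensures all the smallness conditions used above and proves (6).

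For (7), apply Lemma 1 in each pass to the selected eigenvalues one at a time, with $\Delta=\min(\gamma,c/(8m))$. If $\Delta\le2\xi$, the bound is trivial after increasing $C$, since the outputs have norm at most two. ∎

**Proof of Theorem 3.** We verify the conditions of Lemma 2.

*(a)* Here $s_i\in\mathcal V\subseteq\mathcal P_L$, so (i) holds with no error. Put $\ell=d^4$, and let $|F|_1$ be the sum of the absolute coefficients of a polynomial $F$ in $\mathbf s$. Below, $C$ depends only on $d$ and $M$ and may increase from line to line.

In (4), $E\{r^2\}\ge1/2$ and $E\{r^4\}\le M$. The Paley–Zygmund inequality gives $\Pr(r\ge1/2)\ge1/(16M)$. The Gram matrix of $1,t_1,\dots,t_1^\ell$ is positive definite and continuous in $b\in[0,1]$. It follows that the orthonormal polynomials of each source, up to degree $\ell$, have coefficients bounded in terms of $d$ and $M$.

Their products of total degree at most $\ell$ form an orthonormal basis of $\mathcal P_\ell$. This basis has at most $(m+1)^\ell$ elements, each involving at most $\ell$ sources. Consequently,

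$$|F|_1\le m^C\|F\|\quad\text{and}\quad E\{|F|^4\}\le M|F|_1^4\qquad(F\in\mathcal P_\ell). \tag{13}$$

The two sample second-moment matrices of this basis thus have expected squared Frobenius error at most $m^C/N$. By Markov's inequality, with probability at least $1-\delta$ both errors are at most $\eta/2$, where

$$\eta=m^C/\sqrt{\delta N}.$$

This event depends only on the source samples, and it implies (ii) for every $\mathbf f$.

For (iii), put $\epsilon'=\max_i|\tilde y_i-s_i|_1\le m^C\epsilon$. The norm $|\cdot|_1$ is submultiplicative. For $\epsilon'\le1$, telescoping each monomial therefore gives

$$|q(\tilde{\mathbf y})-q(\mathbf s)|_1\le L2^L|q|_1\,\epsilon'.$$

This difference lies in $\mathcal P_{L^2}=\mathcal P_\ell$, where the sample norm is at most twice the exact norm when $\eta\le1$. By (13), condition (iii) holds with $K=m^C$. Lemma 2 now gives (8).

*(b)* Take $\alpha\le\beta$, so that $D\le L$. Below, $A\ge2$ depends only on the model and may be increased finitely many times. It does not depend on $\alpha$, $\beta$ or $N$.

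Since $\mathbf g\circ\mathbf f$ is the identity and $n=m$, the map $\mathbf f$ is a local diffeomorphism. The laws of $\mathbf s$ and $\mathbf x$ thus each dominate a multiple of Lebesgue measure on some polydisc. Monomials centered on a polydisc are orthogonal for that measure. Hence a unit-norm polynomial of degree at most $h\ge1$, in either vector, has absolute coefficient sum at most $A^h$.

It follows that unit vectors of $\mathcal V$ and $\mathcal P_L$ are bounded by $A^L$ on the support. Both spaces also have dimension at most $A^L$. After increasing $A$, Markov's inequality gives (ii) with probability tending to one for

$$\eta=A^L/\sqrt N.$$

Since $\mathbf g$ is entire, its Taylor polynomial $\mathbf g_D$ has uniform error $O(R^{-D})$ on the support of $\mathbf x$, for every fixed $R$. This error is $o(1/N)$ for every $\alpha>0$, which proves the first half of (i).

Let $B_0$ bound the moduli of the sources, and let $p(\mathbf x)$ be a unit vector of $\mathcal V$. On the polydisc of radius $RB_0$, the function $p\circ\mathbf f$ is bounded by $A_R^D$, where $A_R$ depends only on $R$ and the model. For $R\ge2$, Cauchy's estimate shows that its Taylor polynomial of degree $L$ has error at most $A_R^DR^{-L}$ on the support. Take $R=\max(2,e^{1/\beta})$, and then take $\alpha$ so small that $A_R^D=O(N^{1/3})$. The error is $O(N^{-2/3})$, which proves the second half of (i).

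For (iii), the function $\tilde y_i-g_{D,i}(\mathbf x)$ lies in $\mathcal V$ and has norm at most $2\epsilon$. Therefore $|\tilde y_i-s_i|\le3A^L\epsilon$ on the support. On the polydisc of radius $B_0+1$, the polynomial $q$ has Lipschitz constant at most $A^L$ in the maximum norm. Thus (iii) holds with $K=3A^{2L}$.

Lemma 2 gives accuracy $A^{C'L}/\sqrt N$, with $C'$ independent of $\alpha$ and $\beta$. Choose $\beta$ with $C'\beta\log A<\zeta$, and then choose $\alpha$ as above. ∎

**Proof of Theorem 4.** Each $\mathcal H_i$ has an orthonormal basis consisting of components and null vectors of $T_i$. By Theorem 1, their products diagonalize $B=T(I-E_0)$, where $E_0$ is expectation. The resulting coefficients accumulate only at zero. Hence $p$ is finite, and $B$ has norm $\mu<\tau$ on the orthogonal complement of $\mathcal E=\operatorname{span}(u_1,\dots,u_p)$.

By Theorem 1, $\|(I-\Pi_{\mathcal V})\Pi_{\mathcal E}\|\to0$ as $D\to\infty$. Algorithm B uses the operator $\widehat B$ from the proof of Lemma 2 with $\nu=0$. For fixed $D$, the strong law of large numbers gives $\widehat B\to\Pi_{\mathcal V}B\Pi_{\mathcal V}$ and $\widehat{\mathbf R}\to\mathbf I$ almost surely. Lemma 1 shows that, for large $D$ and then large $N$, exactly $p$ coefficients exceed $\tau$ and (10) holds.

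*(a)* A product involving several sources has coefficient at most $\max_i\rho_i^2<\tau$. The leading component of source $i$ has coefficient $\rho_i>\tau$. This proves the first claim.

For a common law, the gaps on either side of $\tau$ do not depend on $m$. Given $\chi>0$, choose $h$ so that every unit combination of the retained components of one source is within $\chi$ of a zero-mean polynomial of degree at most $h$. The errors for different sources are orthogonal. Taking $D=dh$ therefore gives

$$\|(I-\Pi_{\mathcal V})\Pi_{\mathcal E}\|\le\chi\qquad\text{for every }m.$$

Also, $\mathcal V\subseteq\mathcal P_{dD}$. The product orthonormal basis of $\mathcal P_{dD}$ has at most $(m+1)^{dD}$ elements, whose fourth moments are bounded independently of $m$. By Markov's inequality, the sample moment errors are at most $m^{C'}/\sqrt{\delta N}$ with probability at least $1-\delta$. Choosing $\chi$ small and applying Lemma 1 proves the second claim.

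*(b)* Applying Lemma 1 to each eigenvalue separately gives $y_l\to\pm u_l$ in $L^2$, as first $N$ and then $D$ tend to infinity. Products of two outputs therefore converge in $L^1$.

For fixed $D$, the sample averages in (9) converge uniformly over bounded sets of coefficient vectors. This holds because the integrands are Lipschitz in those vectors with an integrable constant. It thus suffices to evaluate the test on the $u_l$ with exact expectations.

If $u_l$ involves several sources, split its factors into two nonempty groups. Since every $\rho_i<1$, both partial products have larger coefficients than $u_l$. Hence $u_l=u_{l'}u_{l''}$ for some $l',l''<l$, and the test discards it.

If $u_l$ is the leading component of source $i$, then no earlier product involves that source. So $u_l$ is independent of $Z=\pm u_{l'}u_{l''}$. Let $u_l'$ be a copy of $u_l$ independent of both. The triangle inequality and Jensen's inequality give

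$$2E|u_l-Z|\ge E|u_l-u_l'|\ge E|u_l|.$$

Thus (9) fails with a positive margin, and the test keeps $u_l$. ∎
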